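# On Generalizing the Reward Hypothesis to Incomplete Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which goals can be expressed by Markov rewards when two behaviors may be *incomparable*. Known axiomatizations of the reward hypothesis exclude this possibility through the completeness axiom, which we remove. We prove that a preference is Pareto dominance for a family of Markov rewards, each with its own discount, if and only if it satisfies the remaining expected utility axioms and is unaffected by a *random* past. The only proviso is that no two objectives are exact opposites, and adjoining one transition lifts it. We also determine which families induce the same preference. Then, we show that the usual memorylessness axiom, which suffices under completeness, lets transitions permute the objectives. With $d$ objectives, Pareto optimal behavior then requires exactly $d!$ memory states in the worst case. For a circular ordering cone in dimension three, it may require infinitely many.

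## 1 Introduction

In *reinforcement learning* (RL), the goal of an agent is specified by a reward attached to each transition. The *reward hypothesis* (Sutton, 2004) asserts that every goal can be specified in this way. To make the claim precise, one describes a goal as a preference over distributions of histories and asks which preferences arise from a reward.

For *complete* preferences, which rank every pair of alternatives, the answer is known. Bowling et al. (2023) obtain a Markov reward from the von Neumann–Morgenstern axioms and a temporal axiom that names the discount. Shakerinava and Ravanbakhsh (2022) use *memorylessness* instead: a shared past does not change the ranking of futures. Shakerinava et al. (2025) drop continuity and obtain lexicographic rewards. All three results assume completeness.

This assumption has been singled out as a limitation of the hypothesis (Abel et al., 2024), and it is the one that *multi-objective RL* (MORL) abandons. MORL compares vectors of returns by Pareto dominance and takes for granted that each objective has a Markov reward. Classical theory represents an incomplete preference by a set of utilities (Aumann, 1962; Dubra et al., 2004), but these are arbitrary functions of the whole history. To our knowledge, the following question has remained open (Table 1): *which incomplete preferences are induced by a family of Markov rewards?*

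Our starting point is the work of Drago et al. (2026) on learning from comparisons. They treat incomparability as the rational output of a vector utility, and ask which transformations of that utility leave every comparison unchanged. Up to scale, their model admits relabelings for two objectives and rotations for three. We apply the same question to time. If preferences are memoryless, prepending a transition is such a transformation. For a scalar utility it can only rescale utility differences, which is why a discount appears. For a vector utility it can also relabel or rotate the objectives. We find the axiom that excludes these symmetries and quantify their cost when they are present.

| | Complete | Incomplete |
|---|---|---|
| Single outcomes | Expected utility | Expected multi-utility |
| Histories | Markov reward theorem | **This work** |

*Table 1: Representation theorems, by type of outcome and of preference.*

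**Original Contributions.**

- In Section 2, we state the axioms and show that, without completeness, a memoryless preference may be respected by no nonzero Markov reward (Proposition 1).
- In Section 3, we characterize the preferences induced by families of Markov rewards (Theorem 1 and Corollary 1) and the extent to which the family is unique (Theorem 2). Then, we classify the memoryless preferences with finitely many objectives (Theorem 3) and give tight bounds on the memory of Pareto optimal policies (Theorem 4).

Earlier work is discussed in Appendix A, and all proofs are in Appendices B and C.

**Notation.** We write $[d]=\{1,\dots,d\}$, and $\mathbf e_i$ for the canonical basis vectors. The set $\mathcal T$ of *transitions* is finite and nonempty. The set $\mathcal H$ of *histories* contains all finite sequences of transitions, including the empty one, $\varepsilon$. A *lottery* is a finitely supported distribution on $\mathcal H$, and a history is identified with its point mass. The lottery $t\cdot P$ prepends $t$ to a history drawn from $P$. A *utility* is a function $u:\mathcal H\to\mathbb R$ with $u(\varepsilon)=0$, extended to lotteries by expectation. Finally, $\operatorname{cone}(X)$ is the set of finite nonnegative combinations of elements of $X$, with $\operatorname{cone}(\emptyset)=\{0\}$.

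## 2 Framework for Incomplete Preferences

This section introduces the axioms and the representation we seek, and ends with a negative result.

**Preferences.** We keep the expected utility axioms other than completeness.

**Definition 1 (Rational Preference).** A relation $\succeq$ on lotteries is *rational* if it is reflexive and transitive and, for all lotteries $P,Q,P',Q'$:

1. (*Independence*) For every $\alpha\in(0,1]$, we have $P\succeq Q$ if and only if $\alpha P+(1-\alpha)P'\succeq\alpha Q+(1-\alpha)P'$.
2. (*Continuity*) The set $\{\alpha\in[0,1]:\alpha P+(1-\alpha)P'\succeq\alpha Q+(1-\alpha)Q'\}$ is closed.

A utility $u$ *respects* $\succeq$ if $P\succeq Q$ implies $u(P)\ge u(Q)$. A family of utilities *represents* $\succeq$ if $P\succeq Q$ holds exactly when $u(P)\ge u(Q)$ for all its members. A finite representing family is *minimal* if no smaller family represents $\succeq$.

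**Definition 2 (Compensable Preference).** A relation $\succeq$ is *compensable* if, for all $P,Q$, there exist $P'\succeq Q'$ and $\alpha\in(0,1]$ such that $\alpha P+(1-\alpha)P'\succeq\alpha Q+(1-\alpha)Q'$.

In words, any conflict can be outweighed by a sufficiently likely clear preference. Complete preferences are compensable: if $Q\succeq P$, take $P'=Q$, $Q'=P$, and $\alpha=1/2$. So is Pareto dominance for finitely many utilities, as soon as some lottery beats another strictly in all of them. In general, a rational preference fails to be compensable exactly when a nonzero utility and its negative both respect it (Lemma 1).

**Markov Rewards.** As in earlier work, the discount may depend on the transition.

**Definition 3 (Markov Representation).** Given a reward $r:\mathcal T\to\mathbb R$ and a discount $\gamma:\mathcal T\to[0,\infty)$, the *Markov utility* $u_{r,\gamma}$ is defined by
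$$u_{r,\gamma}(\varepsilon)=0,\qquad u_{r,\gamma}(t\cdot h)=r(t)+\gamma(t)\,u_{r,\gamma}(h).$$
A *Markov representation* of $\succeq$ is a representing family of Markov utilities. It may be infinite, and its members may have different discounts.

**Temporal Axioms.** We consider three ways of relating a preference to the passage of time. The first is the axiom of Shakerinava et al. (2025).

**Definition 4 (Temporal Axioms).** A relation $\succeq$ is:

- *memoryless* if, for each $t$, either $t\cdot P\succeq t\cdot Q\iff P\succeq Q$ for all $P,Q$, or $t\cdot P\succeq t\cdot Q$ for all $P,Q$ (in which case $t$ is *terminal*);
- *randomly memoryless* if, for all $t,P,Q$ and $\alpha\in[0,1)$,
$$P\succeq Q\iff \alpha\,(t\cdot P)+(1-\alpha)P\ \succeq\ \alpha\,(t\cdot Q)+(1-\alpha)Q;$$
- *impatient* if, for all $t$ and all $P\succeq Q$,
$$t\cdot P\succeq t\cdot Q\qquad\text{and}\qquad \tfrac12P+\tfrac12\,(t\cdot Q)\ \succeq\ \tfrac12Q+\tfrac12\,(t\cdot P).$$

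Random memorylessness says that a shared past is irrelevant even when a coin decides whether it occurs. Impatience says that delay preserves a preference, and that one would rather delay the worse option than the better one. Neither axiom mentions a reward or a discount.

The following result shows that the existing theorems do not survive the removal of completeness, and that the new axioms need compensability.

**Proposition 1 (Two Obstructions).** *Let $|\mathcal T|=2$.*

1. *There is a rational, compensable, memoryless preference, represented by two utilities, that no nonzero Markov utility respects.*
2. *There is a rational, randomly memoryless, impatient preference with no Markov representation.*

The first preference cannot even be completed to one induced by a nonzero reward.

## 3 Markov Rewards without Completeness

We first give the representation theorem. Then, we study uniqueness, plain memorylessness, and the memory of optimal policies.

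**Theorem 1 (Markov Reward Theorem without Completeness).** *Let $\succeq$ be compensable.*

1. *It has a Markov representation if and only if it is rational and randomly memoryless.*
2. *It has a Markov representation with all discounts in $[0,1]$ if and only if it is rational and impatient.*

*In either case, every minimal finite representing family consists of Markov utilities.*

For a complete preference, any one nonzero member of the family already represents it, so we recover the scalar theorems. The last statement shows that requiring Markov rewards never increases the number of objectives. The theorem also covers objectives with different horizons. The temporal axiom of Bowling et al. (2023) cannot do so, since it imposes the same discount on every utility that respects the preference.

Adjoining one transition, which acts as a prize, gives a characterization with no side condition.

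**Corollary 1 (General Characterization).** *A relation has a Markov representation if and only if it is the restriction of a rational, compensable, randomly memoryless relation on lotteries over the transitions $\mathcal T\cup\{\star\}$. The same holds for discounts in $[0,1]$, with impatience in place of random memorylessness.*

### 3.1 Identifiability of the Rewards

Call a set $\mathcal R$ of pairs $(r,\gamma)$ *normalized* if it is compact and $\|r\|_2=1$ for all its members. Any Markov representation with bounded discounts can be normalized by discarding zero rewards, rescaling, and taking the closure. Let $\mathcal R_\gamma=\{r:(r,\gamma)\in\mathcal R\}$.

**Theorem 2 (Identifiability).** *Let $\mathcal R$ and $\mathcal R'$ be normalized, and let $\mathcal R$ represent a compensable preference. Then $\mathcal R'$ represents the same preference if and only if $\operatorname{cone}(\mathcal R_\gamma)=\operatorname{cone}(\mathcal R'_\gamma)$ for every $\gamma$.*

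Thus, the preference determines the set of discounts and, for each discount, a cone of rewards. In particular, infinite families cannot be avoided in Theorem 1.

### 3.2 Memorylessness with Finitely Many Objectives

Call a matrix *monomial* if it is the product of a positive diagonal matrix and a permutation matrix.

**Theorem 3 (Memoryless Preferences Permute Objectives).** *Let $\succeq$ be compensable, with a minimal representing family $\mathbf u=(u_1,\dots,u_d)^\top$, $d\ge1$. Then $\succeq$ is memoryless if and only if there are vectors $\mathbf r(t)$ and matrices $\mathbf\Gamma(t)$, each zero or monomial, such that*
$$\mathbf u(t\cdot h)=\mathbf r(t)+\mathbf\Gamma(t)\,\mathbf u(h)\qquad\text{for all }t,h.\tag{1}$$
*In this case, $\succeq$ has a Markov representation if and only if every $\mathbf\Gamma(t)$ is diagonal.*

The preference forgets the past because Pareto dominance ignores the names of the objectives. An individual objective, however, must track how the past has renamed it.

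### 3.3 Memory of Pareto Optimal Policies

We now show that an agent must track this as well. A *discounted model* consists of:

- a closed convex cone $K\subset\mathbb R^d$ with nonempty interior and containing no line;
- a vector utility satisfying (1), where each $\mathbf\Gamma(t)$ has spectral norm below one and is either zero or invertible with $\mathbf\Gamma(t)K=K$.

The relation $P\succeq Q\iff\mathbf u(P)-\mathbf u(Q)\in K$ is then rational and memoryless. For $K=\mathbb R^d_{\ge0}$, the admissible nonzero matrices are monomial, as in Theorem 3.

Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, and a fixed initial state. A transition is an action together with the next state, so $\mathcal T=\mathcal A\times\mathcal S$. The value of a policy, possibly randomized and history-dependent, is
$$\mathbf J(\pi)=\mathbb E_\pi\Big[\sum_{n\ge1}\mathbf\Gamma(t_1)\cdots\mathbf\Gamma(t_{n-1})\,\mathbf r(t_n)\Big].$$
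A policy $\pi$ is *Pareto optimal* if no $\pi'$ has $\mathbf J(\pi')-\mathbf J(\pi)\in K\setminus\{0\}$. It is *weakly Pareto optimal* if no such difference lies in the interior of $K$.

A policy has *$m$ memory states* if it keeps a variable $z\in[m]$, draws its action from a distribution depending on $(z,s)$, and draws the next value of $z$ from a distribution depending on $(z,s,a,s')$. Stationary policies have $m=1$.

**Theorem 4 (Memory of Optimal Policies).**

1. *Let $K=\mathbb R^d_{\ge0}$. Every discounted model and MDP admit a deterministic Pareto optimal policy with $d!$ memory states, and a deterministic weakly Pareto optimal one with $d$. If every $\mathbf\Gamma(t)$ is diagonal, one memory state suffices.*
2. *For every $d\ge2$, there are a compensable discounted model with $K=\mathbb R^d_{\ge0}$ and an MDP in which every Pareto optimal policy needs at least $d!$ memory states, and every weakly Pareto optimal policy at least $d$.*
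3. *For $K=\{\mathbf y\in\mathbb R^3:y_1\ge(y_2^2+y_3^2)^{1/2}\}$, there are a compensable discounted model and an MDP, with two states and two actions, in which no policy with finitely many memory states is weakly Pareto optimal.*

The lower bounds hold for randomized policies. The circular cone comes from the model of Drago et al. (2026) with $d=3$ and $\beta=0$: in suitable coordinates, it is the region where a direct preference is at least as likely as incomparability. Our construction uses one of the rotations that their comparisons cannot detect.

## 4 Discussion and Open Challenges

**Other Domains.** We use finitely many transitions and finitely supported lotteries. The proofs rely on the resulting countable dimension, so continuous state spaces will need a different argument.

**Continuity.** We removed completeness, and Shakerinava et al. (2025) removed continuity. We do not characterize the preferences obtained by removing both.

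**Approximation.** Theorem 4 concerns exact optimality. With discounting, finite memory suffices for any fixed accuracy, and the best trade-off between the two remains to be determined.

Overall, the reward model of MORL has an axiomatic foundation that does not require completeness. It does require that an uncertain past be irrelevant, a condition that completeness supplies automatically for memoryless preferences.

## References

- Abel, D., Dabney, W., Harutyunyan, A., Ho, M., Littman, M., Precup, D., and Singh, S. (2021). On the expressivity of Markov reward. *NeurIPS*.
- Abel, D., Ho, M., and Harutyunyan, A. (2024). Three dogmas of reinforcement learning. *RLC*.
- Aumann, R. (1962). Utility theory without the completeness axiom. *Econometrica*.
- Bowling, M., Martin, J., Abel, D., and Dabney, W. (2023). Settling the reward hypothesis. *ICML*.
- Chambers, C. and Echenique, F. (2018). On multiple discount rates. *Econometrica*.
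- Choquet, G. and Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris*.
- Drago, S., Mussi, M., and Metelli, A. M. (2025). Towards theoretical understanding of sequential decision making with preference feedback. *ICML*.
- Drago, S., Mussi, M., Bianconi, L., and Metelli, A. M. (2026). On generalizing preference-based reinforcement learning to multi-objective problems. arXiv:2607.11432.
- Dubra, J., Maccheroni, F., and Ok, E. (2004). Expected utility theory without the completeness axiom. *J. Economic Theory*.
- Gábor, Z., Kalmár, Z., and Szepesvári, C. (1998). Multi-criteria reinforcement learning. *ICML*.
- Haskell, W. (2026). History-dependent recursive preferences in Markov decision processes. arXiv:2607.16538.
- McCarthy, D., Mikkola, K., and Thomas, T. (2021). Expected utility theory on mixture spaces without the completeness axiom. *J. Mathematical Economics*.
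- Miura, S. (2023). On the expressivity of multidimensional Markov reward. arXiv preprint.
- Nau, R. (2006). The shape of incomplete preferences. *Annals of Statistics*.
- Phelps, R. (2001). *Lectures on Choquet's Theorem*. Springer.
- Pitis, S. (2019). Rethinking the discount factor in reinforcement learning: A decision theoretic approach. *AAAI*.
- Pitis, S. (2023). Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. *NeurIPS*.
- Shakerinava, M. and Ravanbakhsh, S. (2022). Utility theory for sequential decision making. *ICML*.
- Shakerinava, M., Ravanbakhsh, S., and Oberman, A. (2025). Beyond scalar rewards: An axiomatic framework for lexicographic MDPs. arXiv:2505.12049.
- Sutton, R. (2004). The reward hypothesis. Online note.

## Appendix A: Extended Related Works

**Axioms for Rewards.** Besides the works in Section 1, Pitis (2019) derives variable discounts from axioms, and Haskell (2026) treats history-dependent recursive preferences. Both rank all alternatives. Applying a uniqueness theorem to the prefixed utility is the method of Shakerinava and Ravanbakhsh (2022) and Shakerinava et al. (2025). Theorem 3 carries it over to Pareto dominance.

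**Expressivity of Rewards.** Abel et al. (2021) and Miura (2023) ask which tasks scalar and vector rewards can express in a given environment. Drago et al. (2025) study vector utilities and rewards for preorders on finitely many trajectories. Pitis (2023) shows that aggregating objectives with different discounts can destroy the Markov property. Accordingly, our proof establishes that property only for the *extreme* utilities respecting a preference.

**Incomplete Preferences.** Lemma 1 is known, and we prove it to be self-contained. The cone construction is standard (Aumann, 1962; Dubra et al., 2004), and the representation in countable dimension is due to McCarthy et al. (2021). Nau (2006) observes, for state independence, that an axiom may need strengthening once completeness is dropped.

The closest precedent for Theorem 1 is Chambers and Echenique (2018). For streams of *given scalar payoffs*, they characterize unanimity over a set of exponential discount factors. Their stationarity axiom mixes a stream with its delayed copy, and their proof passes through extreme points. Random memorylessness is the lottery counterpart of their axiom, and we follow the same general plan. In our setting the rewards are also unknown, discounts depend on the transition, prefix operators do not commute, and the objectives need not form a compact set.

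**Techniques.** Showing that extreme elements of an invariant cone are multiplicative is the classical argument associated with Choquet and Deny (1960). Lemma 2 uses Choquet's caps (Phelps, 2001). The upper bound in Theorem 4 uses standard lexicographic dynamic programming (Gábor et al., 1998).

## Appendix B: Omitted Proofs

Let $V$ be the vector space of finitely supported functions $\mathcal H\to\mathbb R$ whose values sum to zero. For every $v\in V$ and all small $\kappa>0$, the vector $\kappa v$ is a difference of two lotteries. The vectors $h\cdot t-h$ span $V$, so its dimension is countable.

Utilities correspond bijectively to linear functionals on $V$, through $u(h)=u(h-\varepsilon)$. Let $L_t:V\to V$ be the linear map that prepends $t$. Since $L_t(h-\varepsilon)=t\cdot h-t$, every scalar or vector utility satisfies
$$\mathbf u(t\cdot h)=\mathbf u(t)+\mathbf\Gamma\,\mathbf u(h)\ \text{ for all }h\iff \mathbf u\circ L_t=\mathbf\Gamma\,\mathbf u\ \text{ on }V.\tag{2}$$

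For a rational preference, let $C=\{\lambda(P-Q):\lambda\ge0,\ P\succeq Q\}$. The utilities that respect the preference form the cone $C^*$ of functionals that are nonnegative on $C$. A nonzero $u\in C^*$ is *extreme* if $u=u'+u''$ with $u',u''\in C^*$ implies $u'=\lambda u$ for some $\lambda\in[0,1]$.

We use four classical theorems.

- **Separation.** If two nonempty convex sets in a real vector space are disjoint and the first has an algebraic interior point, some nonzero linear functional has supremum on the first at most its infimum on the second.
- **M. Riesz extension.** Let $F\subseteq V$ be a subspace and $C$ a convex cone with $V=F+C$. A linear functional on $F$ that is nonnegative on $F\cap C$ extends to one on $V$ that is nonnegative on $C$.
- **Krein–Milman.** On a nonempty compact convex subset of a Hausdorff locally convex space, a continuous linear functional attains its minimum at an extreme point.
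- **Farkas.** A linear functional that is nonnegative on $\{v:u_1(v)\ge0,\dots,u_d(v)\ge0\}$ belongs to $\operatorname{cone}\{u_1,\dots,u_d\}$.

### Proof of Proposition 1

Let $\mathcal T=\{s,t\}$.

**Item 1.** Define $\mathbf u$ by (1), with
$$\mathbf r(s)=\mathbf e_1,\quad \mathbf r(t)=\mathbf e_2,\quad \mathbf\Gamma(s)=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix},\quad \mathbf\Gamma(t)=\begin{pmatrix}1/2&0\\0&1/4\end{pmatrix}.$$
Pareto dominance for $\mathbf u$ is rational and memoryless. Since $\mathbf u(V)=\mathbb R^2$, it is compensable by Lemma 1.

By Farkas, a nonzero utility respecting it equals $\mathbf w^\top\mathbf u$ for some nonzero $\mathbf w\ge0$. If this utility is Markov, then (2) and $\mathbf u(V)=\mathbb R^2$ make $\mathbf w$ a left eigenvector of both matrices. The first forces $w_1=w_2>0$, which the second excludes.

**Item 2.** Let $P\succeq Q$ mean $P=Q$. This relation is rational and impatient. For $\alpha<1$, the map $\alpha L_t+(1-\alpha)I$ is injective: at a shortest history $h$ in the support of $v\neq0$, the image of $v$ has value $(1-\alpha)v(h)\ne0$. The same holds for $s$, so the relation is randomly memoryless.

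Every Markov utility satisfies
$$u(stt)-u(st)=\gamma(s)\gamma(t)r(t)=u(tst)-u(ts).$$
Any family of them is therefore indifferent between the distinct lotteries $\frac12stt+\frac12ts$ and $\frac12tst+\frac12st$. ∎

### Proof of Theorem 1

**Necessity.** A relation represented by utilities is rational. Let $u$ be Markov and $v=P-Q$. By (2),
$$u\big(\alpha L_tv+(1-\alpha)v\big)=\big(\alpha\gamma(t)+1-\alpha\big)\,u(v).$$
The factor is positive for $\alpha<1$, which gives random memorylessness. If $\gamma(t)\le1$ and $u(v)\ge0$, then $u(L_tv)=\gamma(t)u(v)$ and $u(v-L_tv)=(1-\gamma(t))u(v)$ are nonnegative, which gives impatience.

For sufficiency, Lemma 2 shows that the extreme utilities represent $\succeq$. By (2), it is enough to prove that each extreme $u$ and each $t$ satisfy $u\circ L_t=\gamma(t)u$, with $\gamma(t)$ in the required range.

**Sufficiency in item 1.** By Lemma 1, random memorylessness reads
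$$v\in C\iff\alpha L_tv+(1-\alpha)v\in C\qquad(v\in V,\ 0\le\alpha<1).$$
Letting $\alpha\to1$ and using the closedness in Lemma 1, we get $L_tC\subseteq C$. Taking $\alpha=1/2$ and setting $M=I+L_t$, we get
$$Mv\in C\implies v\in C.\tag{3}$$

Define a functional on the subspace $MV$ by $\psi(Mv)=u(v)$. It is well defined, because $Mv=0$ implies $\pm v\in C$ by (3), and hence $u(v)=0$. It is nonnegative on $MV\cap C$, again by (3).

By compensability, every $v\in V$ equals $c-c'$ for some $c,c'\in C$. Then
$$v=M(-c')+(c+L_tc')\in MV+C.$$
The M. Riesz theorem therefore extends $\psi$ to an element of $C^*$. By construction,
$$u=\psi+\psi\circ L_t,$$
and $\psi\circ L_t\in C^*$ because $L_tC\subseteq C$.

Since $u$ is extreme, $\psi=\lambda u$ for some $\lambda\in[0,1]$. We have $\lambda>0$, since $u=\psi\circ M$ is nonzero. Substituting gives
$$u\circ L_t=\frac{1-\lambda}{\lambda}\,u.$$

**Sufficiency in item 2.** Impatience reads $L_tC\subseteq C$ and $(I-L_t)C\subseteq C$. Hence both terms of $u=u\circ L_t+u\circ(I-L_t)$ belong to $C^*$. Since $u$ is extreme, $u\circ L_t=\lambda u$ with $\lambda\in[0,1]$.

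**Minimal families.** Their members are extreme by Lemma 3, and hence Markov by the arguments above. ∎

### Proof of Corollary 1

If an extension exists, apply Theorem 1 to it and restrict the rewards and discounts to $\mathcal T$.

Conversely, extend each member of a Markov representation by $r(\star)=\max_{t\in\mathcal T}|r(t)|$ and $\gamma(\star)=0$. The resulting relation restricts to the original one. It satisfies the axioms by the necessity argument above, which did not use compensability.

For every history $h$ and transition $t$ of the larger alphabet, we have $h\cdot\star\succeq h$ and $h\cdot\star\succeq h\cdot t$. Hence $h\cdot t-h\in C-C$. These vectors span the larger space $V$, so the extension is compensable by Lemma 1. ∎

### Proof of Theorem 2

Sufficiency holds because $u_{r,\gamma}$ is linear in $r$. For necessity, let $r_0\notin\operatorname{cone}(\mathcal R_{\gamma_0})$. We construct $v\in C$ with $u_{r_0,\gamma_0}(v)<0$. This shows $(r_0,\gamma_0)\notin\mathcal R'$, and exchanging the two families concludes the proof.

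**Separation at one discount.** We claim that $0\notin\operatorname{conv}(\mathcal R_\gamma)$ for every $\gamma$. Otherwise, a positive combination of nonzero elements $u_{r,\gamma}\in C^*$ would vanish, contradicting $C^*\cap-C^*=\{0\}$ (Lemma 1).

Since $\mathcal R_\gamma$ is compact, $\operatorname{cone}(\mathcal R_\gamma)$ is then closed, and some $x_\gamma\in\mathbb R^{\mathcal T}$ has $\langle r,x_\gamma\rangle>0$ for all $r\in\mathcal R_\gamma$. Choose $y$ with $\langle r,y\rangle\ge0$ on $\mathcal R_{\gamma_0}$ and $\langle r_0,y\rangle<0$. Replacing $x_{\gamma_0}$ by $y+\eta x_{\gamma_0}$ for a small $\eta>0$, we may also assume $\langle r_0,x_{\gamma_0}\rangle<0$.

**Gluing.** Let $X$ be a compact box containing $\gamma_0$ and all discounts in $\mathcal R$. For $\gamma\in X$, the set
$$O_\gamma=\{\gamma'\in X:\langle r,x_\gamma\rangle>0\text{ for all }r\in\mathcal R_{\gamma'}\}$$
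contains $\gamma$. It is open in $X$, because its complement is the projection of a compact set.

Cover $X$ by $O_{\gamma_0}$ and the sets $O_\gamma\setminus\{\gamma_0\}$, and average the vectors $x_\gamma$ with a finite partition of unity subordinate to this cover. We obtain a continuous $f:X\to\mathbb R^{\mathcal T}$ such that
$$\langle r,f(\gamma)\rangle>0\ \text{ for all }(r,\gamma)\in\mathcal R,\qquad\langle r_0,f(\gamma_0)\rangle<0.$$
By compactness of $\mathcal R$ and the Weierstrass approximation theorem, we may take $f$ to be polynomial.

**Realization.** For $h=t_1\cdots t_n$, we have $u_{r,\gamma}(h\cdot t-h)=\gamma(t_1)\cdots\gamma(t_n)\,r(t)$. Every monomial in $\gamma$ arises in this way. Hence some $v\in V$ satisfies $u_{r,\gamma}(v)=\langle r,f(\gamma)\rangle$ for all $(r,\gamma)$. This $v$ lies in $C$, and $u_{r_0,\gamma_0}(v)<0$. ∎

### Proof of Theorem 3

Equation (1) implies memorylessness, since a monomial matrix maps the orthant bijectively onto itself and a zero matrix makes $t$ terminal.

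Conversely, assume memorylessness. If $t$ is terminal, then $u_i\circ L_t=0$ for all $i$, and we take $\mathbf\Gamma(t)=0$. Otherwise, $v\in C$ holds if and only if $u_i(L_tv)\ge0$ for all $i$. By Farkas,
$$C^*=\operatorname{cone}\{u_1\circ L_t,\dots,u_d\circ L_t\}.$$
Each $u_j$ is extreme by Lemma 3, so it is a positive multiple of some $u_i\circ L_t$. By minimality, no two of the $u_j$ are positive multiples of each other, so the map $j\mapsto i$ is a bijection. Hence there are a permutation $\sigma_t$ and numbers $\gamma_i(t)>0$ with
$$u_i\circ L_t=\gamma_i(t)\,u_{\sigma_t(i)},$$
and these are unique for the same reason. By (2), this is (1).

If every $\mathbf\Gamma(t)$ is diagonal, each $u_i$ is Markov. If $\succeq$ has a Markov representation, each $u_i$ is Markov by Theorem 1. This forces $\sigma_t(i)=i$ for all $i$ and all non-terminal $t$. ∎

### Proof of Theorem 4

**Item 1.** Let row $i$ of $\mathbf\Gamma(t)$ have entry $\gamma_i(t)$ in column $\sigma_t(i)$, with $\sigma_t=\mathrm{id}$ when $\mathbf\Gamma(t)=0$. Let $\tau_0=\mathrm{id}$ and $\tau_n=\sigma_{t_n}\circ\tau_{n-1}$. Then
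$$J_i(\pi)=\mathbb E_\pi\Big[\sum_{n\ge1}\Big(\prod_{k<n}\gamma_{\tau_{k-1}(i)}(t_k)\Big)\,r_{\tau_{n-1}(i)}(t_n)\Big].$$
Thus each $J_i$ is an ordinary return on the states $(s,\tau)$, with transition-dependent discounts below one.

Let $\mathcal A_0(s,\tau)=\mathcal A$. Given $\mathcal A_{i-1}$, the Bellman optimality operator of objective $i$ restricted to these actions is a contraction. Let $W_i$ be its fixed point, and let $\mathcal A_i(s,\tau)\subseteq\mathcal A_{i-1}(s,\tau)$ be the maximizing actions.

Let $N$ be the first step with $\mathbf\Gamma(t_N)=0$, or $\infty$ if there is none. For every $i$, the product above is positive exactly when $n\le N$. Suppose $\pi$ almost surely plays in $\mathcal A_{i-1}$ up to step $N$. Telescoping the Bellman equation writes $W_i(s_0,\mathrm{id})-J_i(\pi)$ as the expected discounted sum of the nonnegative Bellman gaps of its actions. So $J_i(\pi)\le W_i(s_0,\mathrm{id})$, with equality exactly when $\pi$ almost surely plays in $\mathcal A_i$ up to step $N$.

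By induction, any fixed selection from $\mathcal A_d(s,\tau)$ maximizes $\mathbf J$ lexicographically, and is thus Pareto optimal. It stores only $\tau$, which takes at most $d!$ values and is constant in the diagonal case. A maximizer of $J_1$ is weakly Pareto optimal, and needs to store only $\tau(1)$.

**Common construction for items 2 and 3.** Let each next state be uniform on $\mathcal S$, independently of the past and of the action. Set $\mathbf r(a,s)=\mathbf r_a$ and $\mathbf\Gamma(a,s)=\mathbf\Gamma_s$.

For a sequence $x=s_1\cdots s_n$ of next states, let $\mathbf\Gamma_x=\mathbf\Gamma_{s_1}\cdots\mathbf\Gamma_{s_n}$, and let $\pi(a|x)$ be the conditional probability that the following action is $a$. Then
$$\mathbf J(\pi)=\sum_x|\mathcal S|^{-|x|}\,\mathbf\Gamma_x\sum_a\pi(a|x)\,\mathbf r_a.\tag{4}$$
All choices of the distributions $\pi(\cdot|x)$ are attainable, so the set of values is convex. We say that $a$ is *played at $x$* if $\pi(a|x)>0$.

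If $\pi$ is weakly Pareto optimal, separate the set of differences $\mathbf J(\pi')-\mathbf J(\pi)$ from the interior of $K$. This gives $\mathbf w\ne0$, nonnegative on $K$, such that $\pi$ maximizes $\mathbf w^\top\mathbf J$. By (4),
$$\text{every action played at }x\text{ maximizes }\mathbf w^\top\mathbf\Gamma_x\mathbf r_a.\tag{5}$$

For a finite-memory policy, let $Z_x\neq\emptyset$ be the set of memory states that have positive probability after $x$. If $x$ and $x'$ end in the same state and $Z_x\cap Z_{x'}\ne\emptyset$, then some action is played at both.

**Item 2.** Let $\mathcal A$ be the set of permutations of $[d]$, with $\mathbf r_a=(a(1),\dots,a(d))^\top$. These rewards are interior to $K$, so the model is compensable by Lemma 1. Let $\mathcal S$ consist of the permutations and one more state, $0$. Set
$$\mathbf\Gamma_0=\mathbf\Lambda=\operatorname{diag}(2^{-1},\dots,2^{-d}),\qquad\mathbf\Gamma_\sigma\mathbf e_i=\tfrac12\,\mathbf e_{\sigma(i)}.$$
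Let $x_{m,\sigma}$ consist of $m$ zeros, then $\sigma$, then $\mathrm{id}$. All these sequences end in the same state, and $\mathbf\Gamma_{x_{m,\sigma}}\mathbf e_i=\frac14\mathbf\Lambda^m\mathbf e_{\sigma(i)}$.

*Weak optimality.* Here $\mathbf w\ge0$. For large $m$, the vector $\mathbf\Lambda^m\mathbf w$ has a unique largest coordinate, namely the least $k$ with $w_k>0$. By (5), an action played at $x_{m,\sigma}$ satisfies $a(\sigma^{-1}(k))=d$, since otherwise swapping two of its values would improve it. Choosing $d$ permutations with distinct $\sigma^{-1}(k)$ gives $d$ disjoint sets $Z_x$.

*Pareto optimality.* Let $\pi$ be Pareto optimal. The set $D=\{\lambda(\mathbf J(\pi)-\mathbf J(\pi')):\lambda\ge0,\ \pi'\text{ a policy}\}$ is a convex cone that contains no negative multiple of a basis vector.

Suppose $a$ is played at $x_{m,\sigma}$ and $a(i)>a(j)$. In (4), move its probability to the action with these two values swapped. This shows that
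$$\mathbf\Lambda^m(\mathbf e_{\sigma(i)}-\mathbf e_{\sigma(j)})\in D.\tag{6}$$

Call a pair $k<l$ *tied at $m$* if $D$ contains both vectors $\pm\mathbf\Lambda^m(\mathbf e_k-\mathbf e_l)$, or equivalently both vectors $\pm(\mathbf e_k-2^{-m(l-k)}\mathbf e_l)$. If a pair were tied at $m$ and at $m'>m$, then $D$ would contain
$$\big(2^{-m'(l-k)}-2^{-m(l-k)}\big)\,\mathbf e_l,$$
a negative multiple of $\mathbf e_l$. Each pair is therefore tied at most once, and we can fix an $m$ with no tied pair.

Suppose the same action $a$ is played at $x_{m,\sigma}$ and $x_{m,\sigma'}$, with $\sigma\ne\sigma'$. The permutations $a\circ\sigma^{-1}$ and $a\circ\sigma'^{-1}$ differ, so they order some pair $k,l$ in opposite ways. By (6), this pair is tied at $m$, a contradiction. Hence the $d!$ sets $Z_{x_{m,\sigma}}$ are disjoint.

**Item 3.** Let $\mathcal S=\{0,1\}$, $\mathcal A=\{+,-\}$, $\mathbf r_\pm=(1,\pm1,0)^\top$, and
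$$\mathbf\Gamma_0=\frac12\begin{pmatrix}1&0&0\\0&\cos1&-\sin1\\0&\sin1&\cos1\end{pmatrix},\qquad\mathbf\Gamma_1=\frac1{16}\begin{pmatrix}5&3&0\\3&5&0\\0&0&4\end{pmatrix}.$$
Both matrices have norm $1/2$. Both multiply the form $y_1^2-y_2^2-y_3^2$ by a positive constant and send $\mathbf e_1$ into $K$, so they map $K$ onto itself. Since $\mathbf r_++\mathbf r_-$ is interior to $K$, the model is compensable by Lemma 1.

Suppose a finite-memory policy is weakly Pareto optimal, and take $\mathbf w$ as in (5). If $\mathbf w$ is a multiple of $\mathbf e_1$, then $\mathbf\Gamma_1^\top\mathbf w$ is not. Hence there is a sequence $x$, either empty or equal to $1$, such that $\mathbf\Gamma_x^\top\mathbf w$ is not a multiple of $\mathbf e_1$. For some $c>0$ and $\vartheta\in\mathbb R$, it follows that
$$\mathbf w^\top\mathbf\Gamma_{x0^n}(\mathbf r_+-\mathbf r_-)=c\,2^{-n}\cos(n+\vartheta)\qquad\text{for all }n.$$

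For $n\ge1$, the set $Z_{x0^{n+1}}$ is a fixed function of $Z_{x0^n}$. There are finitely many such sets, so for some $n_0,p\ge1$ the set $Z_{x0^n}$ is the same for all $n=n_0+jp$, $j\ge0$. The same actions are played at all these sequences.

The multiples of $p$ radians are dense on the circle, so $\cos(n_0+jp+\vartheta)$ takes both strictly positive and strictly negative values. By (5), only $+$ is played in the first case and only $-$ in the second, a contradiction. ∎

## Appendix C: Auxiliary Lemmas

**Lemma 1 (Preference Cone).** *Let $\succeq$ be rational.*

1. *The set $C$ is a convex cone, and $P\succeq Q$ if and only if $P-Q\in C$.*
2. *The intersection of $C$ with any finite-dimensional subspace is closed.*
3. *For every $v\notin C$, some $u\in C^*$ has $u(v)<0$.*
4. *Compensability is equivalent to $V=C-C$, and to $C^*\cap-C^*=\{0\}$. It holds if $C=\{v:\mathbf u(v)\in K\}$ for a convex cone $K\subseteq\mathbb R^d$ whose interior meets $\mathbf u(V)$.*

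*Proof.* **Item 1.** If $P\succeq Q$ and $P'\succeq Q'$, independence gives
$$\alpha P+(1-\alpha)P'\succeq\alpha Q+(1-\alpha)P'\succeq\alpha Q+(1-\alpha)Q',$$
so $C$ is convex. Now let $P-Q=\lambda(P'-Q')$, with $P'\succeq Q'$ and $\lambda\ge0$. Then
$$\frac{P+\lambda Q'}{1+\lambda}=\frac{Q+\lambda P'}{1+\lambda}\succeq\frac{Q+\lambda Q'}{1+\lambda},$$
and independence gives $P\succeq Q$.

**Item 2.** After a common rescaling, any two vectors of $V$ are differences of lotteries. By continuity, $C$ meets every segment in a closed set. Let $F$ be finite-dimensional, let $v$ be in the closure of $C\cap F$, and let $v'$ be in its relative interior. The half-open segment $[v',v)$ lies in $C$, hence so does $v$.

**Item 3.** Let $b_1,b_2,\dots$ be a basis of $V$. Set $E_0=\{v\}$ and $E_n=E_{n-1}+[-\eta_n,\eta_n]\,b_n$. If the compact set $E_{n-1}$ misses $C$, item 2 lets us choose $\eta_n>0$ so that $E_n$ misses it too.

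The union $E$ of these sets is convex, misses $C$, and has $v$ as an algebraic interior point. Separation gives $u\neq0$ with $\sup_Eu\le\inf_Cu$. Since $C$ is a cone, this finite infimum is $0$, so $u\in C^*$. Choosing $n$ with $u(b_n)\ne0$, we get $u(v)\le-\eta_n|u(b_n)|<0$.

**Item 4.** Compensability gives $P-Q\in C-C$ for all $P,Q$, so $V=C-C$. Conversely, if $P-Q=c-\lambda(P'-Q')$ with $c\in C$, $\lambda\ge0$, and $P'\succeq Q'$, then Definition 2 holds with $\alpha=1/(1+\lambda)$.

The second equivalence holds because $C^*\cap-C^*$ is the annihilator of the subspace $C-C$. Finally, if $\mathbf u(c)$ is interior to $K$, every $v$ equals $(v+nc)-nc$, and both terms lie in $C$ for large $n$. ∎

**Lemma 2 (Extreme Utilities Suffice).** *A rational, compensable preference is represented by its extreme utilities.*

*Proof.* Let $v\notin C$. We must find an extreme $u$ with $u(v)<0$. By Lemma 1, some $u_0\in C^*$ has $u_0(v)<0$, and $V$ has a basis $c_1,c_2,\dots$ contained in $C$. Choose $a_n>0$ such that
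$$\nu(u)=\sum_na_n\,u(c_n)$$
satisfies $\nu(u_0)\le1$. On $C^*$, the map $\nu$ takes values in $[0,\infty]$, is additive and positively homogeneous, and vanishes only at $0$.

Identify each utility with the sequence $(u(c_n))_n$, under the product topology. Evaluation at a fixed vector involves finitely many coordinates, so it is continuous. The convex set $B=\{u\in C^*:\nu(u)\le1\}$ is then closed, since $\nu(u)\le1$ is a bound on every partial sum. It is contained in $\prod_n[0,1/a_n]$, and is therefore compact.

By Krein–Milman, some extreme point $u$ of $B$ minimizes $u(v)$ over $B$. In particular, $u(v)\le u_0(v)<0$. We have $\nu(u)=1$, since otherwise a larger multiple of $u$ would do better.

Suppose $u=u'+u''$ with nonzero $u',u''\in C^*$. Then $u$ is a convex combination of $u'/\nu(u')$ and $u''/\nu(u'')$, both in $B$, with positive weights $\nu(u')$ and $\nu(u'')$. Hence $u'=\nu(u')\,u$, which shows that $u$ is extreme. ∎

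**Lemma 3 (Minimal Families).** *If $u_1,\dots,u_d$ is a minimal representing family of a compensable preference, each $u_i$ is extreme.*

*Proof.* By Farkas, $C^*=\operatorname{cone}\{u_1,\dots,u_d\}$. By minimality, no $u_i$ lies in the cone of the others, and in particular none is zero.

Let $u_i=u'+u''$, with $u'=\sum_ja_ju_j$, $u''=\sum_jb_ju_j$, and nonnegative coefficients. Then
$$(a_i+b_i-1)\,u_i+\sum_{j\ne i}(a_j+b_j)\,u_j=0.$$
The first coefficient cannot be negative, or $u_i$ would lie in the cone of the others. All coefficients are thus nonnegative, and $C^*\cap-C^*=\{0\}$ forces them to vanish. Hence $u'=a_iu_i$ with $a_i\in[0,1]$. ∎
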